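# Undecidability and PSPACE-Hardness of Mixed-Type Motion Planning for a Two-Speed Unicycle in the Plane

Claude

*Autonomous unpublished manuscript*

Abstract—**Mixed-type decision-making problems in robotics are often transcribed into a finite quadratically constrained quadratic program (QCQP). This article asks whether such a transcription can be exact for one of the simplest hybrid models. A forward-only point unicycle with bounded turning rate moves among static polygonal obstacles in the plane, at one speed outside a zone and at a lower speed inside it. The horizon is free, and the zone may be entered repeatedly. For a single speed, reachability is known to be decidable. We prove that it is undecidable for every rational speed ratio below one. This holds in one fixed workspace, with the initial heading as the only input. The workspace has a semialgebraic zone and three gaps of zero width. When the zone is polygonal and a safety margin is given in binary, we prove that the problem is PSPACE-complete. Hence no algorithm produces an exact QCQP in the first setting, and no polynomial-time algorithm produces one in the second unless ∃ℝ = PSPACE. Both proofs use small slow patches as lenses, which leave the vehicle no freedom to steer and apply a prescribed function to its heading.**

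Index Terms—**Computational complexity, Dubins vehicle, hybrid control, mixed-type decision-making, quadratically constrained quadratic programming, undecidability.**

## I. Introduction

Planning for a mobile robot often couples a continuous trajectory with discrete operating modes. Sun, Kingry, and Dai [1] proposed to treat all such problems with polynomial data in one way, by discretizing the trajectory and solving a QCQP. They studied two representative problems. In one, a unicycle avoids obstacles. In the other, a unicycle drops to a lower speed inside a zone around a charging station and keeps the same bound on its turning rate.

A unified formulation is complete only if some finite program is solvable exactly when the mission is. We show that this fails as soon as the two models are combined, even though the robot is a point in a static planar world with only two modes.

### A. Related Work

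Dubins [2] characterized shortest paths of bounded curvature in the free plane. Fortune and Wilfong [3] proved that reachability among polygonal obstacles is decidable, in exponential time. Jacobs and Canny [4] gave an approximation algorithm for paths with a margin. Backer and Kirkpatrick [5] find a path in time polynomial in the input size and in the number of pieces of the simplest path. Finding a shortest path is NP-hard, by a construction of Reif and Wang [6] that stores data in the heading of the vehicle. Deciding whether a path without self-intersections exists is also NP-hard [7]. All of these results concern one turning radius. For position-dependent speeds and radii, Sanfelice, Yong, and Frazzoli [8] derived optimality conditions, including a law of refraction. We know of no earlier undecidability or PSPACE-hardness result for that model.

Motion planning is PSPACE-hard for robots with many degrees of freedom [9]. Undecidability is known for three-dimensional systems with piecewise-constant derivatives [10], for particles in three-dimensional potentials [11], and for ray tracing in space [12]. In those systems the motion is prescribed. Here the vehicle may steer, and steering ordinarily erases data stored in its state.

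Three earlier ideas enter the proofs. Kurganskyy, Potapov, and Sancho-Caparrini [13] showed that one-dimensional piecewise maps with nonlinear pieces can simulate counter machines, and Lemma II.1 is a version of their result. Lemma II.2 adapts the counter-stack construction of Fearnley and Jurdziński [14]. Using two designed elements to realize a prescribed correspondence of rays is classical in optics [15].

### B. Contribution

The contribution has two parts, each valid for every rational speed ratio in $(0,1)$.

First, Theorem IV.1 shows that reachability is undecidable in a fixed polygonal workspace whose slow zone consists of eight small semialgebraic patches. An arbitrarily small difference of speeds therefore destroys the decidability established in [3].

Second, Theorem IV.2 removes the algebraic curves and the gaps of zero width. With polygonal obstacles, a polygonal zone, and a margin given in binary, the problem is PSPACE-complete.

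Both results use obstacles and an unbounded number of mode switches. They do not apply to the docking example of [1], which has one switch and no obstacles.

The rest of this article is organized as follows. Section II formulates the problem and converts computations into two increasing maps. Section III realizes these maps by a workspace. Section IV proves the theorems, and Section V draws the consequences for QCQP formulations.

### C. Preliminaries

Write $T(\theta)=(\cos\theta,\sin\theta)$ and $N(\theta)=(-\sin\theta,\cos\theta)$. A *configuration* is a position with a heading. A *path* is a unit-speed curve $\gamma(s)$ with Lipschitz heading $\theta(s)$ and curvature $k=\dot\theta$. We use the following known facts.

1. In the free plane, a shortest path with turning radius $r$ is of type arc–segment–arc, or consists of three arcs with the middle one longer than $\pi r$ [2].
2. There is a fixed two-counter machine whose halting on inputs $(j,0)$ is undecidable [16]. We may assume that it empties its counters before halting.
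3. Truth of quantified 3-CNF formulas is PSPACE-complete, and nondeterministic polynomial space equals PSPACE [17].
4. The first-order theory of the reals is decidable. With bounded degree and a fixed number of variables, decisions and sample points take polynomial time [18]. The class ∃ℝ of problems reducible to solvability of polynomial inequalities lies in PSPACE [19].

## II. Problem Formulation and Conversion

### A. Two-Speed Planning Problem

The vehicle obeys

$$\dot x=V\cos\theta,\qquad \dot y=V\sin\theta,\qquad |\dot\theta|\le u_{\max},\tag{2.1}$$

where $V=V_2$ in a closed zone $Z$ and $V=V_1>V_2$ elsewhere. Choose the unit of length so that $V_1/u_{\max}=1$. Fix a rational $\rho=V_2/V_1\in(0,1)$, and put $\sigma=1-\rho$. In terms of arc length, (2.1) says that $|k|\le1/\rho$ in $Z$ and $|k|\le1$ elsewhere, almost everywhere.

An instance consists of the zone, a compact polygonal free space $F$, a start configuration, and a target position with a closed interval of permitted headings. Vertices, positions, and direction vectors are rational. A path is *feasible* if it obeys the curvature bounds and stays in $F$. It may touch obstacles, and it may pass through a point where two of them meet.

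A path has *margin* $\varepsilon$ if the following hold:

- The disk of radius $\varepsilon$ about each of its points lies in $F$.
- Where this disk lies in $Z$, we have $|k|\le(1-\varepsilon)/\rho$.
- Elsewhere, $|k|\le1-\varepsilon$.

In the *margin problem*, $Z$ is polygonal and $\varepsilon\in(0,1)$ is given in binary. The answer must be yes if a path with margin $\varepsilon$ reaches the target, and no if no feasible path does. Either answer is allowed otherwise.

### B. Programs With One Register

A *program* is a directed multigraph with vertices $1,\dots,W$ and edges $1,\dots,E$. Edge $e$ leads from $u_e$ to $v_e$ and carries a closed interval $I_e$, its *guard*, and an increasing map $f_e$. It takes the state $(u_e,z)$ to $(v_e,f_e(z))$ when $z\in I_e$. There is an initial vertex $v_0$, and a final vertex $v_f$ with no outgoing edges. We also attach to each edge a slightly larger interval $I_e^+$.

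*Lemma II.1:* There is a program for which it is undecidable, given $j$, whether $(v_0,2^{-j}/5)$ leads to $(v_f,1/5)$. Let $I_e^+$ be $I_e$ enlarged by $1/20$ at both ends. Then $f_e$ is a rational function with positive derivative on $I_e^+$, and both $I_e^+$ and its image lie in $[-1,1]$. No state $(u_e,z)$ reached from these inputs has $z\in I_e^+\setminus I_e$.

*Proof:* Encode the counters $n_1,n_2$ of the machine in fact 2 by $z=1/n$, where $n=5\cdot2^{n_1}3^{n_2}$. Increments and decrements multiply $z$ by $1/2$, $1/3$, $2$, or $3$, with guard $[0,1/5]$. To test a counter for zero, it suffices to find $n$ modulo 6.

Apply $z\mapsto z/(1-z^2)$ with the same guard, so that $1/z=n-1/n$. Then enter a cycle of six vertices whose edges have guard $[0,0.36]$ and map $z\mapsto z/(1-z)$. After $i$ steps on the cycle, $1/z=n-i-1/n$. While $n-i\ge3$ we have $z\le5/14<0.36$. When $n-i=2$ we have $z\in(1/2,5/9]$.

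Give each vertex of the cycle an exit with guard $[0.5,0.6]$ and map $z\mapsto2-1/z$. The exit restores $z=1/n$, and its position reveals $n\equiv i+2\pmod 6$. The remaining claims follow from these formulas. ■

*Lemma II.2:* Given a quantified 3-CNF formula, one can construct in polynomial time an integer $B$ and a program whose maps are integer translations. Its guards have integer endpoints in $[0,B]$, and its translations have size at most $B$. The state $(v_0,0)$ leads to $(v_f,0)$ if and only if the formula is true. Every run from $(v_0,0)$ stays in $[0,B]$ and has at most exponential length.

*Proof:* Let the formula have quantifiers $Q_1x_1\cdots Q_nx_n$ and $m$ clauses. Write $z$ in base $2^{n+2}$ with digits $a_1,b_1,\dots,a_n,b_n,c_1,\dots,c_m$, least significant first. Put $B=2^{(n+2)(2n+m)}$. Prescribing the leading digits of $z$ is an interval guard.

A *play* chooses $x_1,\dots,x_n$ in turn. Each choice adds one to $a_i$ if $x_i=0$, to $b_i$ if $x_i=1$, and to $c_j$ for every clause $j$ that it satisfies. For $j=m,\dots,1$, the play then requires $c_j\in\{1,2,3\}$ and clears that digit. Control then passes to check $n$.

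Put $P_n=1$. Put $P_{i-1}=P_i$ if $Q_i=\exists$, and $P_{i-1}=2P_i$ otherwise. Check 0 is $v_f$, and check $i\ge1$ acts as follows.

- If $Q_i=\exists$, it requires $(a_i,b_i)=(P_i,0)$ or $(0,P_i)$, clears both digits, and passes to check $i-1$.
- If $Q_i=\forall$, it either requires $(P_i,0)$ and starts a new play, or requires $(P_i,P_i)$, clears both digits, and passes to check $i-1$.

By downward induction, check $i$ is entered with all more significant digits zero, and exactly $P_i$ plays separate consecutive visits to it. A run therefore has at most $P_0\le2^n$ plays, and no digit overflows. In an accepting run, $x_i$ is constant on each of these blocks of $P_i$ plays. A universal $x_i$ is 0 on one block and 1 on the next. Accepting runs are thus exactly the listings of the leaves of winning strategies. ■

### C. Reformulation by Two Increasing Maps

Let $\delta>0$ and $\chi=\delta/(100WE)$. For each *row* $r=1,\dots,2E$ and vertex $v$, define the *slot*

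$$\xi_{r,v}=4\chi(2Wr+v).$$

The state $(v,z)$ in row $r$ is represented by the number $\xi_{r,v}+\lambda z$. The unit $\lambda$ is chosen so that $|\lambda z|\le\chi$ on all intervals $I_e^+$ and their images. Define

$$h_L(\xi_{e,u_e}+\lambda z)=\xi_{e+E,v_e}+\lambda f_e(z)\quad(z\in I_e^+),\qquad h_R(\xi)=\xi-8W\chi.\tag{2.2}$$

Let $A_L$ and $A_L^+$ be the unions of the intervals $\xi_{e,u_e}+\lambda I_e$ and $\xi_{e,u_e}+\lambda I_e^+$, respectively. Let $A_R=[\xi_{2,1}-\chi,\ \xi_{2E,W}+\chi]$, and let $A_R^+$ be its enlargement by $\chi$. These sets and their images lie in $[0,\delta/4]$.

Each edge has its own departure row and its own arrival row, in the same order. Hence $h_L$ is increasing. Extend it linearly between its pieces, where its slope lies in $[1/7,7]$, and with slope one outside them.

The map $h_R$ lowers the row and keeps the state. Every edge arrives above all departure rows. Consequently, $(v_0,z)$ leads to $(v_f,z')$ if and only if applications of $h_L$ on $A_L$ and of $h_R$ on $A_R$ take $\xi_{2E,v_0}+\lambda z$ to $\xi_{1,v_f}+\lambda z'$. Fewer than $2E$ applications of $h_R$ can occur in succession.

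## III. Construction: Framework and Procedures

Unit circles through one point do not meet again at a common second point. Two small slow patches can make them do so, with any prescribed increasing relation between departure and arrival. The vehicle must then turn at its maximal rate all the way between the two points.

Throughout, $\Lambda\ge2$ is a fixed integer, and $\delta$ is a rational that is sufficiently small in terms of $\rho$ and $\Lambda$. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $\rho$ and $\Lambda$.

### A. Rays Between Two Points

Put $p=(0,0)$, $p'=(0,2-4\Lambda\delta)$, $\bar\theta_1=\pi/4$, and $\bar\theta_2=3\pi/4$. A *profile* consists of continuous, piecewise smooth functions $g,\theta_1,\theta_2$ on $[-\delta,\delta]$ with

$$\Lambda^{-1}\le g'\le\Lambda,\qquad |g|\le\Lambda\delta,\qquad|\theta_i'|\le\Lambda,\qquad|\theta_i-\bar\theta_i|\le\Lambda\delta .$$

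For a *label* $\xi\in[-\delta,\delta]$, put $\alpha=\arctan\xi$ and $\beta=-\arctan g(\xi)$. The *ray* $\xi$ is the curve

$$X(\xi,\theta)=\int_\alpha^\theta r(\xi,t)\,T(t)\,dt,\qquad \alpha\le\theta\le\pi+\beta .$$

Here $r=\rho$ if $|t-\theta_i(\xi)|\le\tau_i(\xi)/2$ for $i=1$ or $2$, and $r=1$ otherwise. The ray turns left throughout, and $\theta$ is its heading. With $\ell_i=2\sin(\tau_i/2)$, it ends at $p'$ exactly when

$$\sigma\ell_1T(\theta_1)+\sigma\ell_2T(\theta_2)=N(\alpha)+N(\beta)-p'.\tag{3.1}$$

We define $\tau_1$ and $\tau_2$ by this linear system. The points with $r=\rho$ form two *patches*. Each has an entry *face* and an exit face, given by $\theta=\theta_i\mp\tau_i/2$.

*Lemma III.1:* We have $c\delta\le\tau_i\le C\delta$ and $|\tau_i'|\le C$. On $R=[-\delta,\delta]\times[\pi/8,7\pi/8]$, the map $X$ is bi-Lipschitz, and

$$\partial_\theta X=rT(\theta),\qquad\partial_\xi X=I\,T(\theta)+J\,N(\theta),\qquad|I|\le C,\quad c\le J\le C.\tag{3.2}$$

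*Proof:* The right side of (3.1) is $(-\alpha-\beta,\,4\Lambda\delta)+O(\delta^2)$, and $|\alpha+\beta|\le2\Lambda\delta$. It lies well inside the cone spanned by $T(\theta_1)$ and $T(\theta_2)$. This gives the bounds on $\tau_i$, and differentiating (3.1) bounds $\tau_i'$.

The vector $\partial_\xi X$ equals $-\alpha'T(\alpha)$ plus one term $\pm\sigma t'T(t)$ for each face heading $t(\xi)$ already passed. Up to the exit of the first patch, these terms are parallel to $T(\theta)$ within $O(\delta)$. Hence $J=\sin\theta+O(\delta)$ there. Differentiating from the fixed endpoint $p'$ similarly gives $J=g'\sin\theta+O(\delta)$ from the entry of the second patch on.

Between the patches, $\partial_\xi X$ does not depend on $\theta$. So $J$ is a sinusoid on an interval shorter than $\pi$, with both end values at least $c$. This proves (3.2).

Finally, $X=(0,1)-N(\theta)+O(\delta)$. This gives the lower Lipschitz bound for two points whose images are at least $\delta$ apart. For closer images, the two values of $\theta$ differ by $O(\delta)$. Average the derivative of $X$ along the segment joining the points. In a fixed frame $(T,N)$, the average has diagonal entries at least $c$, one off-diagonal entry $O(1)$, and the other $O(\delta)$. Its inverse is bounded. ■

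### B. Rigidity of the Rays

On $X(R)$, let $\kappa^*=1/r$. Consider a path $\gamma:[0,L]\to\mathbb R^2$ whose position and heading stay sufficiently close to those of the half circle $(0,1)-N(t)$, $0\le t\le\pi$. The required closeness depends only on $\rho$ and $\Lambda$. Let $s_1<s_2$ be the times at which the path crosses the radii through $t=\pi/6$ and $t=5\pi/6$. Call $\gamma([s_1,s_2])$ its *middle part*.

*Lemma III.2:* Let $\eta\ge0$ be small. Suppose that such a path satisfies the following conditions:

- It starts within $\eta$ of $p$ and ends within $\eta$ of $p'$.
- Its middle part lies in $X(R)$ and has $k\le\kappa^*(\gamma)+e$, where $e\ge0$ and $\int e\,ds\le\eta$.
- Outside the middle part, $|k|\le1$.

Then there is a ray $\xi^*$ whose initial and final headings are within $C\sqrt\eta$ of those of $\gamma$. Every point of the middle part has a label within $C\eta$ of $\xi^*$. If $\eta=0$, then $\gamma$ is this ray.

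*Proof:* On the middle part, write $\gamma=X(\xi(s),\vartheta(s))$, and let $\varphi=\theta-\vartheta$ be the small angle between the path and the ray through it. By (3.2),

$$J\dot\xi=\sin\varphi,\qquad r\dot\vartheta+I\dot\xi=\cos\varphi .\tag{3.3}$$

Thus $\dot\vartheta\ge1/2$ and $\dot\xi$ is small, so the path crosses each face once, transversally. At almost every time when $\xi(s)$ is a breakpoint of the profile, $\dot\xi=0$, and (3.3) still holds. It follows that

$$\dot\varphi=k-\kappa^*+b(s)\varphi,\qquad|b|\le C.\tag{3.4}$$

Next consider the first part of the path. Let $o(s)=\gamma+N(\theta)$ be the center of its left turning circle, so that $\dot o=(1-k)T(\theta)$. Put $Q=|o-p|^2-1$. Then $|Q(0)|\le3\eta$ and

$$\dot Q=2(1-k)\,T(\theta)\cdot(\gamma-p)\ge(1-k)(s-2\eta).$$

Hence $Q(s_1)\ge D_1-C\eta$, where $D_1=\int_0^{s_1}(1-k)s\,ds\ge0$.

For the fixed position $\gamma(s_1)$, regard $Q$ as a function of the heading. It vanishes at $\vartheta(s_1)$, because the ray comes from $p$ along a unit circle. Its derivative $-2(\gamma-p)\cdot T$ is close to $-1$. The same argument applies backward from $p'$, where the derivative is close to $+1$. With $D_2=\int_{s_2}^L(1-k)(L-s)\,ds$, we obtain

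$$\varphi(s_1)\le C\eta-D_1/2,\qquad\varphi(s_2)\ge D_2/2-C\eta .\tag{3.5}$$

Let $\omega=\exp(-\int b)$. By (3.4), $\omega\varphi$ can increase by at most $C\eta$ over any interval. Together with (3.5), this gives $|\varphi|\le C\eta$ throughout, and $D_1,D_2\le C\eta$. By (3.3), the label stays within $C\eta$ of $\xi^*=\xi(s_1)$.

If $\eta=0$, the label is constant and $k=1$ on both outer parts, so $\gamma$ is the ray. Otherwise, splitting the integral at $s=\sqrt\eta$ gives

$$|o(s_1)-o(0)|\le\int_0^{s_1}(1-k)\,ds\le2\sqrt\eta+D_1/\sqrt\eta\le C\sqrt\eta .$$

Now $o(0)=p+N(\theta(0))+O(\eta)$ and $o(s_1)=p+N(\arctan\xi^*)+O(\eta)$. This bounds the difference of the initial headings. The final headings are treated in the same way. ■

### C. The Figure-Eight Workspace

We identify a heading $\theta$ near zero at the origin with its label $\tan\theta$. The *left loop* consists of two families of rays. The first has $g=2h_L$ and leads from $p$ to $p'$. The second has $g(\xi)=\xi/2$ and is rotated by $\pi$ about $p'/2$, so that it leads back to $p$. One lap sends $\xi$ to $-2h_L(\xi)$ and then to $h_L(\xi)$.

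The *right loop* is built in the same way from $\xi\mapsto-h_R(-\xi)$ and is then reflected in the $x$-axis. One lap sends $\xi$ to $h_R(\xi)$.

Let $Z^*$ be the union of the eight patches. The free space $F$ is built in three steps.

1. *Tube.* Take a union of closed grid squares that contains the $c\delta$-neighborhood of all rays with $|\xi|\le\delta/2$ and lies in their $3c\delta$-neighborhood. For small $c$, Lemma III.1 shows that its portion along each middle part lies in the corresponding copy of $X(R)$.
2. *Gaps.* At each of the points $p$, $p'$, and $-p'$, remove two open triangles with that point as apex, one above and one below. Their sides have slopes $\pm1$. They close the vertical cross-section of the tube except at the apex, and they meet no ray.
3. *Guards.* Consider the cross-section $y=1$ of the first half of the left loop. Remove thin open rational polygons that cover its points with labels outside $A_L^+$ and avoid the rays with labels in $A_L$. Do the same on the right loop with $A_R^+$ and $A_R$.

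*Lemma III.3:* With this $F$ and $Z=Z^*$, consider a feasible path that starts at the origin with a label in $[0,\delta/4]$ and ends at the origin. It is a sequence of laps. A left lap starts with a label $\xi\in A_L^+$ and ends with $h_L(\xi)$, and likewise for a right lap. Conversely, the left lap from every $\xi\in A_L$ and the right lap from every $\xi\in A_R$ are feasible.

*Proof:* The tube lies within $O(\delta)$ of the union $Y$ of the unit circles centered at $(0,\pm1)$. Feasible paths have curvature at most $1/\rho$. By the Arzelà–Ascoli theorem, as $\delta\to0$, each feasible subpath of length at most 10 is uniformly close in position and heading to a $C^1$ unit-speed curve in $Y$. Such a curve cannot reverse, and it can change circles only at the origin.

The path therefore splits into half loops that run from gap to gap. Each satisfies Lemma III.2 with $\eta=0$, so each is a ray. The guards give the restriction on labels. The converse holds by construction. ■

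### D. Patches With Straight Faces

Replacing a face by its tangent line over an interval of labels of length $\nu$ causes an error of order $\nu^2$. By Lemma III.2, this could change the heading by order $\nu$, which is too much. The next lemma gains one order by tilting the patches.

*Lemma III.4:* For sufficiently large $\Lambda$, depending on $\rho$, the following holds. Let $|\xi_0|,|g_0|\le\delta/2$, let $q\in\{1/2,2\}$, and let $0<\nu\le c\delta$. On the *window* $|\xi-\xi_0|\le\nu$ there are functions satisfying the bounds of a profile, with

$$g(\xi)=g_0+q(\xi-\xi_0)+O(\nu^2),\qquad\theta_i=\bar\theta_i+O(\nu),$$

such that each of the four faces lies within $O(\nu^3)$ of a line. For rational data, the lines and rays can be computed in time polynomial in the input size and the number of digits required.

*Proof:* Take the ray with label $\xi_0$, $g=g_0$, and $\theta_i=\bar\theta_i$. Draw a line through each of its four switching points. In the frame $(T(\bar\theta_i),N(\bar\theta_i))$, let the entry and exit lines of patch $i$ have directions $(m_i,1)$ and $(m_i+\mu_i,1)$.

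Trace the rays from $p$ with nearby labels through these lines. Let $o(\xi)$ be the center of the last arc, and write

$$o-p'=-(1+w)N(\beta),\qquad g=-\tan\beta .$$

Thus $|w|$ is the distance by which the traced ray misses $p'$. We choose the four slope parameters so that $w'=w''=0$ and $g'=q$ at $\xi_0$.

These derivatives depend analytically on the slopes and on the central ray. This remains true in the limit $\delta=0$, where both lines of a patch pass through one point and the tracing is formal. We first solve the equations in that limit.

Put the origin at that point and use the frame above. Let the incoming and outgoing unit circles have centers $(I,1+J)$ and $(I^*,1+J^*)$. Let $t_-$ and $t_+$ be the headings at the two lines. Dropping the index $i$, we have

$$\begin{aligned}I+\sin t_-&=m(J+1-\cos t_-),& I^*&=I-\sigma(\sin t_+-\sin t_-),\\ I^*+\sin t_+&=(m+\mu)(J^*+1-\cos t_+),& J^*&=J+\sigma(\cos t_+-\cos t_-).\end{aligned}$$

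To first order, $t_-=mJ-I$. Up to cubic terms, subtraction gives

$$\rho(t_+-t_-)=\mu J+\tfrac\rho2(m+\mu)(t_+^2-t_-^2)+\tfrac\mu2t_-^2 .$$

Therefore

$$I^*=I-\frac{\sigma\mu}{\rho}\Big(J+\frac32m^2J^2\Big)+\cdots,\qquad J^*=J+\cdots.\tag{3.6}$$

The omitted terms are cubic in $(I,J)$, or quadratic with coefficients $O(1+|m|)$.

To first order, the normal displacement $J(\theta)$ thus solves $J''+J=0$, and $J'=-I$ jumps by $(\sigma\mu_i/\rho)J$ at $\bar\theta_i$. It starts as $\sin\theta$. The conditions $w'=0$ and $g'=q$ say that it ends as $q\sin\theta$. They give

$$\sigma\mu_1/\rho=q-1,\qquad\sigma\mu_2/\rho=(1-q)/q,$$

whatever $m_1$ and $m_2$ are. Note that $\mu_1\mu_2<0$. This solution is nondegenerate, since jumps at the two patches produce independent variations.

An additional unit jump of $J'$ at the first patch increases $J(\pi)$ by $1/(q\sqrt2)$. At the second patch it increases $J(\pi)$ by $1/\sqrt2$. Hence (3.6) gives

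$$w''=K_1\mu_1m_1^2+K_2\mu_2m_2^2+O(1+|m_1|+|m_2|),\qquad K_1,K_2>0 .$$

For a large $M$ depending only on $\rho$, this has opposite signs at $(m_1,m_2)=(M,0)$ and $(0,M)$.

Now let $\delta$ be small and positive. Along the segment between these two points, the implicit function theorem still determines $\mu_1$ and $\mu_2$, and $w''$ still changes sign. Choose a zero of $w''$. The traced rays then miss $p'$ by $O(\nu^3)$ on the window.

Use the traced function $g$, and let $\theta_i$ be the mean heading of the $i$th traced slow arc. Their derivatives are bounded in terms of $\rho$ and $M$, which fixes $\Lambda$. The traced rays satisfy (3.1) up to $O(\nu^3)$. Solving (3.1) exactly therefore moves each switching point by $O(\nu^3)$. All conditions are semialgebraic, of bounded degree and in a fixed number of variables, so fact 4 gives the running time. ■

## IV. Complexity Analysis

### A. Undecidability

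*Theorem IV.1:* For every rational $\rho\in(0,1)$, there are a polygonal free space $F$, a zone $Z$, and a target configuration with the following property. Given a rational $\xi$, it is undecidable whether a feasible path leads from the origin with heading $\arctan\xi$ to the target. The free space has three gaps of zero width. The zone consists of eight patches, is semialgebraic over $\mathbb Q$, and can be made arbitrarily small.

*Proof:* Apply Section II-C to the program of Lemma II.1, with $\lambda=\chi$. The slopes of $h_L$ and $h_R$ do not depend on $\delta$. We can therefore fix $\Lambda$ first and then choose $\delta$. Build the workspace of Section III-C with $\theta_i\equiv\bar\theta_i$. The functions $g$ are piecewise rational, so (3.1) shows that $Z=Z^*$ is semialgebraic over $\mathbb Q$.

Let the target be the origin with label $\xi_{1,v_f}+\chi/5$, and start with label $\xi_{2E,v_0}+\chi2^{-j}/5$. By Lemma III.3, feasible paths between these configurations apply $h_L$ and $h_R$ exactly. By the last claim of Lemma II.1, no label that occurs lies in $A_L^+\setminus A_L$, and no slot meets $A_R^+\setminus A_R$. Thus the target is reachable if and only if the counter machine halts on $(j,0)$. ■

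### B. Polygonal Zones With a Margin

*Theorem IV.2:* For every rational $\rho\in(0,1)$, the margin problem with polygonal free space and polygonal zone is PSPACE-complete. In particular, exact reachability in polygonal instances is PSPACE-hard.

*Proof:* We first prove hardness and then membership.

*Construction.* Take the program of Lemma II.2, and let $I_e^+$ be $I_e$ enlarged by $1/2$. Enlarge $I_e$ itself by $1/4$, which does not affect integer runs. By Section II-C, there is an exponential bound $K$ on the number of applications of $h_L$ and $h_R$ in any run.

Fix $\Lambda$ and $\delta$ depending only on $\rho$. Choose $\nu$, of polynomial bit length, and put $\lambda=\nu/(10B)$, so that

$$\nu\le c\chi,\qquad C(K+1)\nu^{3/2}\le\lambda/10 .\tag{4.1}$$

On the first half of each loop, place a window at each slot that the loop acts on, and apply Lemma III.4 with $q=2$. On the second half, place windows at the labels corresponding to the arrival slots, and apply it with $q=1/2$. Choose $g_0$ as in Section III-C.

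Interpolate linearly between windows and extend to $[-\delta,\delta]$. The slopes needed are bounded by absolute constants, so we obtain four profiles. Their rays realize the translations (2.2) with error $O(\nu^2)$ per lap.

Build $F$ as in Section III-C, with two changes. Retract each triangle by $\nu^3$ from its apex. Keep the guard polygons within $\nu^3$ of the segments that they must cover.

We now replace the exact patches $Z^*$ by polygons. For a window and a patch, let $S_-$ and $S_+$ be segments within $O(\nu^3)$ of the entry and exit faces over that window. Let $\mathcal K$ be a cone of directions about $T(\bar\theta_i)$ with a small constant opening. Take the convex polygon

$$(S_-+\mathcal K)\cap(S_+-\mathcal K),$$

enlarge it by a sufficiently large constant multiple of $\nu^3$, and round its vertices. Let $Z$ be the union of these polygons.

The slow arcs of the window have directions in $\mathcal K$, so they lie in $Z$ with as large a multiple of $\nu^3$ to spare as we need. By (3.3), motion in a direction of $\mathcal K$ crosses the faces forward. Hence $Z$ lies within $O(\nu^3)$ of $Z^*$.

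The start is the origin with label $\xi_{2E,v_0}$. The target is the origin with any label within $\lambda/2$ of $\xi_{1,v_f}$. Put $\varepsilon=\nu^3/4$. The instance is computable in polynomial time.

*True formulas.* Follow an accepting run along the rays, but multiply both radii by $1+\nu^3$. This replaces $p'$ by $p'/(1+\nu^3)$ in (3.1). Solving that system again keeps the endpoints and end headings of each ray, and moves the ray by $O(\nu^3)$.

The slow arcs stay at depth at least $\varepsilon$ in $Z$. The curvature has the required slack, and the gaps are passed with clearance at least $\varepsilon$. The total error in the label is $O(K\nu^2)$, which is at most $\lambda/10$. So the path clears all guards and reaches the target with margin $\varepsilon$.

*False formulas.* Consider any feasible path to the target. As in Lemma III.3, it splits into half loops between the gaps. Each crosses the faces transversally, by (3.3), and so spends length $O(\nu^3)$ in $Z\setminus Z^*$. Lemma III.2 applies with $\eta=O(\nu^3)$. Each lap therefore realizes its translation with error $O(\nu^{3/2})$.

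We claim that after $t$ laps the label is within $Ct\nu^{3/2}$ of the label of an exact run with $t$ applications. Suppose this holds for $t$, which implies $t\le K$. By (4.1), the label at the next guard is within $\lambda/10$ of the exact one. The exact register is an integer, so it satisfies the guard that the path passes. The maps are translations, so errors add, and the claim follows for $t+1$.

In particular, the path has at most $K$ laps, and its final label identifies an accepting run. This is impossible for a false formula.

*Membership.* We use a grid search with slack, in the manner of [4] and [20]. Put $h=\varepsilon\rho/100$. Take a rational grid of configurations with spacing $\zeta=c\varepsilon h^2$, and add the start.

Join $a$ to $b$ if the disk of radius $\varepsilon/2$ about $a$ lies in $F$ and an arc–segment–arc path leads from $a$ to $b$, with minor arcs and all three chords at most $3h$. Its radius is $\rho$ if that disk lies in $Z$, and 1 otherwise. Call $a$ terminal if such a connection leads from $a$ to the target. These tests take polynomial time by fact 4. Each connection stays in its disk, so a walk from the start to a terminal vertex gives a feasible path.

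Conversely, take a path with margin $\varepsilon$. If it is shorter than $h$, the start is terminal by fact 1. Otherwise, cut it into pieces with lengths in $[h,2h]$, and round the interior cut configurations to the grid.

Write a piece as a graph over its initial tangent, and extend or shorten it by $O(\zeta)$. Adding a cubic with $C^2$ norm $O(\zeta/h^2)$ makes it match the rounded ends. This uses less than the slack in curvature. If the piece needs the radius $\rho$, the margin guarantees that the disk about its rounded start lies in $Z$. The corrected piece has length at most $3h$, so fact 1 supplies the required connection.

Vertices have polynomial descriptions, so the graph can be searched in polynomial space by fact 3. ■

*Remark 1:* The margin in the hardness proof is exponentially small. If $1/\varepsilon$ and the diameter of $F$ are polynomially bounded, the same graph has polynomial size, and the margin problem is solvable in polynomial time.

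## V. Consequences for QCQP Formulations

Call a *transcription* an algorithm that turns a planning instance into finitely many polynomial equations and inequalities with rational coefficients. This includes QCQPs with binary variables, and any computable rule for choosing the number of discretization nodes.

*Corollary V.1:* Fix a rational $\rho\in(0,1)$.

1. For instances with polygonal obstacles and semialgebraic zones, no transcription produces a solvable system exactly when the mission is feasible. This already fails in the workspace of Theorem IV.1.
2. In that workspace, no computable function of the input length bounds the minimum time of the feasible missions.
3. Unless ∃ℝ = PSPACE, no polynomial-time transcription of polygonal instances is solvable whenever a path with the given margin exists and unsolvable whenever no feasible path exists.

*Proof:* Solvability of the system is decidable by fact 4, so Theorem IV.1 gives the first claim. Each lap takes at least a fixed time and simulates at most one edge of the program. A computable time bound would thus decide the halting problem, which gives the second claim. A transcription as in the third claim would place the margin problem in ∃ℝ. Theorem IV.2 and fact 4 would then give ∃ℝ = PSPACE. ■

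## VI. Conclusion

This article determined what a second speed does to planar planning for a unicycle among polygonal obstacles, when the horizon is free and the slow zone may be entered repeatedly. Reachability becomes undecidable for semialgebraic zones, and the margin problem is PSPACE-complete for polygonal zones. A finite formulation of such missions must therefore restrict the horizon, the switches, the geometry, or the accuracy. Whether exact reachability is decidable when the zone is polygonal remains open, since straight faces focus the rays only approximately in our construction.
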